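# A Primal-Dual Algorithm with a Global $O(1/k^3)$ Rate for Strongly Convex Bilaterally Constrained Total Variation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krishnan, Pham and Yip proved local superlinear convergence of a primal-dual active-set iteration for smoothed isotropic total variation minimization with bilateral constraints and a positive definite quadratic term. Under the same definiteness assumption, we give an algorithm that converges from every feasible image. For bounded data, its objective error per pixel and its mean square error are $O(1/k^3)$ after $k$ iterations, uniformly in the image size and in the smoothing parameter, which may be zero. The best earlier uniform rate known to us is $O(1/k^2)$. Each iteration solves a piecewise quadratic problem that reduces to minimum-cost flows. For fixed model parameters and $N$ pixels, an objective error of $\delta$ per pixel costs $N\delta^{-1/3-o(1)}$ operations and $O(\delta^{-1/3}\log(1/\delta))$ applications of the blur and its transpose. When the smoothing parameter is positive, adding one active-set step per iteration makes the convergence ultimately quadratic.

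## 1 Introduction

Total variation (TV) regularization is a standard tool for restoring blurred images [20] and for splitting an image into two regions [7]. Both tasks lead to convex problems with a lower and an upper bound on each pixel. Images are large and the TV term is not differentiable, so a useful convergence estimate should survive both an increase in the image size and the removal of any smoothing.

### 1.1 The Total Variation Deblurring Model

Consider a rectangular grid of $N$ pixels. The vector $(\nabla u)_i\in\mathbb R^2$ contains the two forward differences of $u$ at pixel $i$. Differences that leave the grid are set to zero. One may also discard the other differences in the last row and column, as in [18]. In either case $\|\nabla\|^2\le 8$. We write $\operatorname{div}=-\nabla^T$, and use $|\cdot|$ and $\|\cdot\|$ for Euclidean norms at one pixel and on the whole image.

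We study the problem

$$\min_{u\in C}\ P(u)=\frac12\langle u,Au\rangle+\langle b,u\rangle+\beta\sum_i|(\nabla u)_i|_\epsilon,\qquad C=[l,h]^N,\tag{1}$$

where $l<h$, $\beta>0$, $\epsilon\ge0$ and $|g|_\epsilon=\sqrt{|g|^2+\epsilon}$. For an observed image $f$ and a blur $K$, one takes $A=K^TK+\alpha I$ and $b=-K^Tf$.

As in [18], $A$ is symmetric positive definite, so there is a unique minimizer $u^*$. We assume that numbers $a>0$ and $\bar a$ are given with $A\succeq aI$ and $\|A\|_\infty\le\bar a$, where $\|A\|_\infty$ is the largest absolute row sum. Put $\kappa=\bar a/a$.

Krishnan, Pham and Yip [18] combined the Newton method of Chan, Golub and Mulet [8] with an active-set strategy. Their main result [18, Theorem 2] is that this iteration, called BCGM, converges locally superlinearly when $\epsilon>0$. Related Newton methods for Huber-smoothed TV are given in [15] and, recently, [2]. Their fast rates are also local, and are proved for a fixed grid and a fixed smoothing.

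Uniform global estimates come from accelerated first-order methods [3, 6]. These have the rate $O(1/k^2)$, and need $O(N\delta^{-1/2})$ operations to denoise to accuracy $\delta$ per pixel. Interior-point methods [14] depend only logarithmically on the accuracy, but their cost bounds are superlinear in $N$. The method of [12] takes $\tilde O(N^{4/3}\delta^{-8/3})$ operations for relative error $\delta$. Anisotropic TV denoising can be solved by network flows [5, 16]. That reduction does not cover (1), in which the two differences at a pixel are coupled.

### 1.2 The Piecewise Constant Mumford-Shah Segmentation Model

For fixed region intensities $c_1,c_2$, the convex two-phase model of [7], with the regularization of [18], is

$$\min_{0\le u\le1}\ \sum_i\big[(f_i-c_1)^2-(f_i-c_2)^2\big]u_i+\beta\sum_i|(\nabla u)_i|+\frac\alpha2\Big\|u-\frac12\Big\|^2 .\tag{2}$$

For $\alpha>0$ this is (1) with $A=\alpha I$, so one algorithm serves both models. We prove three results for (1).

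1. For every $\epsilon\ge0$ and every feasible start, the objective error is $O(N/k^3)$. The constant depends only on $a,\bar a,\beta,l,h$ and on upper bounds for $\|b\|_\infty$ and $\epsilon$ (Theorem 2(a)).
2. For $\epsilon>0$, the same algorithm ultimately converges quadratically, without strict complementarity (Theorem 2(b)).
3. With those parameters fixed, an objective error of $\delta N$ can be reached in $N\delta^{-1/3-o(1)}$ operations and $O(\delta^{-1/3}\log(1/\delta))$ products with $A$ (Theorem 3).

The third result includes the cost of the subproblems. To our knowledge it is the first worst-case bound that is linear in $N$ and has an exponent below $1/2$ in $1/\delta$, even for isotropic denoising. The global statements concern a new algorithm that contains the BCGM step. We do not claim them for BCGM alone.

Several ingredients are known. The averaging scheme is a form of Nesterov's acceleration, as in [1], with an implicit step at the averaged point, as in [13]. Flow solvers are used as subroutines for coupled multicommodity problems in [9, 11]. Quadratic regularizers weighted by multipliers appear in [22]. The new ingredient is a rule that adapts, at each pixel, both the stiffness and the radius of a penalty on the dual variable.

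Section 2 derives the algorithm and reduces its subproblem to flows. Section 3 proves the convergence and complexity theorems. Section 4 applies them to the two models.

## 2 Main Results

### 2.1 The Dual Problem

We first move part of the strong convexity into the TV term. Define

$$g_i(u)=\big((\nabla u)_i,\sqrt\epsilon\big)\in\mathbb R^3,\qquad \Lambda=\max\Big\{\frac{16\beta}{a},\ \sqrt{2(h-l)^2+\epsilon}\Big\},$$

$$Q(u)=\frac1\beta\Big(\frac12\langle u,Au\rangle+\langle b,u\rangle\Big)-\frac1{2\Lambda}\sum_i|g_i(u)|^2 .$$

The Hessian of $Q$ lies between $\frac a{2\beta}I$ and $\frac{\bar a}\beta I$, and $|g_i(u)|\le\Lambda$ on $C$. Let

$$Z=[-2,2]^3,\qquad \psi(\zeta)=\frac\Lambda2(|\zeta|-1)_+^2,\qquad \mathcal L(u,s)=Q(u)+\sum_i\langle s_i,g_i(u)\rangle .$$

**Proposition 1** *For $u\in C$,*

$$P(u)=\beta\max_{q\in Z^N}\Big\{\mathcal L(u,q)-\sum_i\psi(q_i)\Big\}.\tag{3}$$

*Hence, for every $s\in Z^N$,*

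$$D(s):=\beta\Big\{\min_{u\in C}\mathcal L(u,s)-\sum_i\psi(s_i)\Big\}\le P(u^*).$$

**Proof:** The maximum of $\langle\zeta,g\rangle-\psi(\zeta)$ over $\mathbb R^3$ is $|g|+|g|^2/(2\Lambda)$. It is attained at a vector of length $1+|g|/\Lambda$, which lies in $Z$ when $|g|\le\Lambda$. Summing over the pixels gives (3). Taking $u=u^*$ and $q=s$ gives the inequality. $\square$

### 2.2 The Primal-dual Problem

For $\epsilon>0$, fix $c>0$ and let $x=(p,u,\lambda)$. The optimality system of [18] can be written as $F(x)=0$, where

$$F(x)=\Big(|\nabla u|_\epsilon\,p-\nabla u,\quad Au+b-\beta\operatorname{div}p-\lambda,\quad c\big[u-\Pi_C(u-\lambda/c)\big]\Big)\tag{4}$$

and $\Pi$ denotes Euclidean projection. Given $u$, the first two equations determine $p$ and $\lambda$. Denote the resulting triple by $X(u)$. The map $X$ is continuous and its last component is the gradient of $P$. Thus $x^*=X(u^*)$ is the only zero of $F$.

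Each component of the third block of $F$ has three affine pieces: $\lambda_i$, $c(u_i-l)$ and $c(u_i-h)$. The active-set rule selects a piece that is valid at $x$, and calls the pixel inactive if it selects the first. Let $W(x)$ be the corresponding Jacobian. The $u$-derivative of the first block is $-H\nabla$, where $H$ has the diagonal blocks

$$H_i=I-\frac{p_i(\nabla u)_i^T}{|(\nabla u)_i|_\epsilon}.$$

Replacing $H$ by $(H+H^T)/2$ in the columns of the inactive pixels gives the matrix $V(x)$ of [18, Eq. (34)]. The BCGM step is

$$\mathcal N(x)=x-V(x)^{-1}F(x).$$

We put $\mathcal N(x)=x$ if $V(x)$ is singular.

### 2.3 The Adaptive Penalty Strategy

For a step size $\tau>0$ and a stiffness $L\in(0,\Lambda]$, define

$$R_\tau(L)=1-14\tau\log\frac\Lambda L,\qquad \psi_{\tau,L}(\zeta)=\frac L2\big(|\zeta|-R_\tau(L)\big)_+^2 .\tag{5}$$

Thus $\psi_{\tau,\Lambda}=\psi$, and a softer penalty starts at a smaller radius. The radius is chosen so that stiffening the penalty does not increase its value at points near the ball.

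**Proposition 2** *If $|\zeta|\le R_\tau(L)+28\tau$, then $L'\mapsto\psi_{\tau,L'}(\zeta)$ is nonincreasing on $[L,\Lambda]$.*

**Proof:** On this interval $d=(|\zeta|-R_\tau(L'))_+\le28\tau$. The derivative with respect to $L'$ is $d^2/2-14\tau d\le0$. $\square$

Each pixel will carry its own stiffness. It decays while the dual variable is inside the ball, and it grows with the force exerted by the penalty. The dual steps are confined by the cube $Z$, which keeps them within the range of Proposition 2. Since $Z$ is a cube, it does not couple the two differences at a pixel.

### 2.4 The Algorithm

Let $\tau_k=4/(k+500)$. Choose $\bar u^0\in C$, and set $s_i^0=z_i^0=0$ and $L_i^0=\Lambda$. If $\epsilon>0$, choose any $x^0$. For $k=0,1,\dots$, write $\tau=\tau_k$ and perform the following steps.

1. At each pixel compute
$$y_i=(1-\tau)s_i^k+\tau z_i^k,\qquad \xi_i=\big(|y_i|-R_\tau(L_i^k)\big)_+,\qquad r_i=L_i^k\xi_i/|y_i|,$$
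with $r_i=0$ when $\xi_i=0$.

2. Form the differentiable convex function
$$J_k(u)=Q(u)+\sum_i\max_{\zeta\in Z}\Big\{\big\langle(1-\tau)s_i^k+\tau\zeta,\,g_i(u)\big\rangle-\frac{\tau r_i}2|\zeta|^2-\tau^2L_i^k|\zeta-z_i^k|^2\Big\}.$$
Find an approximate minimizer $v\in C$ satisfying
$$\max_{u\in C}\langle J_k'(v),v-u\rangle\le\tau^4\Lambda N .\tag{6}$$

3. At each pixel update
$$z_i^{k+1}=\Pi_Z\Big(\frac{g_i(v)+2\tau L_i^kz_i^k}{r_i+2\tau L_i^k}\Big),\qquad s_i^{k+1}=(1-\tau)s_i^k+\tau z_i^{k+1},$$
$$L_i^{k+1}=\min\Big\{\Lambda,\ (1-\tau)\Big(L_i^k+\frac{r_i}{2\tau}\Big)\Big\}.$$

4. Set $\bar u^{k+1}=(1-\tau)\bar u^k+\tau v$.

5. If $\epsilon=0$, output $u^{k+1}=\bar u^{k+1}$. Otherwise, let $x^{k+1}$ be whichever of $\mathcal N(x^k)$ and $X(\bar u^{k+1})$ has the smaller residual $\|F\|$. Project its image component onto $C$. Output as $u^{k+1}$ whichever of this projection and $\bar u^{k+1}$ has the smaller value of $P$.

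The vector $z_i^{k+1}$ is the unique maximizer in the definition of $J_k(v)$. Therefore $J_k'(v)$ is the gradient of $\mathcal L(\cdot,s^{k+1})$ at $v$. By convexity, (6) implies

$$\mathcal L(v,s^{k+1})\le\min_{u\in C}\mathcal L(u,s^{k+1})+\tau^4\Lambda N .\tag{7}$$

The exact minimizer of $J_k$ satisfies (6), so Step 2 is always possible. Steps 1–4 do not use the results of Step 5.

### 2.5 Solving the Subproblem

The maximization in $J_k$ separates over the three coordinates, and the third coordinate contributes a constant. Hence, up to a constant,

$$J_k(u)=Q(u)+\sum_eG_e\big((\nabla u)_e\big),\qquad G_e(t)=\max_{\phi\in I_e}\{\phi t-\gamma_e(\phi)\}.\tag{8}$$

Here $e$ runs over the grid edges, $I_e\subset[-2,2]$ is an interval of length $4\tau$, and $\gamma_e$ is a convex quadratic. A proximal gradient step for (8) has the form

$$\min_{u\in C}\ \frac M2\|u-w\|^2+\sum_eG_e\big((\nabla u)_e\big).\tag{9}$$

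We solve (9) using the deterministic version [4] of the almost-linear flow algorithm of [10].

**Theorem 1 ([4])** *A minimum-cost flow on a graph with $m$ arcs, with integer demands, capacities and costs of absolute value at most $U\ge2$, can be computed exactly and deterministically in time $m^{1+o(1)}\log^2U$.*

We count real arithmetic, comparisons, square roots, logarithms and rounding as single operations. Piecewise linear approximation of separable costs is classical [17]. We give the details because we need a cost that is linear in $N$.

**Proposition 3** *Let $\Theta\ge2$ and $\eta>0$. Suppose that $M$, $1/M$, $|l|$, $|h|$, $\|w\|_\infty$, $1/\eta$, all $1/|I_e|$ and the absolute values of all coefficients of the $\gamma_e$ are bounded by a fixed power of $\Theta$. Then a feasible point of (9) with objective error at most $\eta N$ can be computed in $N\Theta^{o(1)}$ operations. The $o(1)$ refers to $\Theta\to\infty$ and is independent of $N$.*

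**Proof:** *Reduction to tiles.* Cut the grid into tiles of side $n_0$, with smaller ones at the border. At most $2N/n_0$ edges join different tiles. Each $G_e$ is 2-Lipschitz. Replacing $G_e$ by $G_e(0)$ on these edges therefore changes the objective on $C$ by at most $4(h-l)N/n_0$. This is at most $\eta N/4$ for a suitable $n_0\le\Theta^{O(1)}$. It now suffices to solve each tile to absolute error $\eta/2$.

Fix a tile with $n\le\Theta^{O(1)}$ pixels. Let $\sigma$ be a negative power of $\Theta$, chosen at the end. The exponents in the error terms below do not depend on this choice. Shrink each $I_e$ to the nearest endpoints in $\sigma\mathbb Z$. This changes the objective on the tile by at most $\sigma\Theta^{O(1)}$.

*Reduction to a circulation.* Exchanging minimum and maximum gives the dual problem

$$\min_{\phi_e\in I_e}\ \sum_e\gamma_e(\phi_e)+\sum_iB_i\big((\operatorname{div}\phi)_i\big),$$

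where

$$\begin{aligned}B_i(t)&=\max_{l\le u\le h}\Big\{tu-\frac M2(u-w_i)^2\Big\}\\&=\min\Big\{w_it_0+\frac{t_0^2}{2M}+ht_1-lt_2:\ t_0+t_1-t_2=t,\ t_1,t_2\ge0\Big\}.\end{aligned}$$

Join each pixel to one extra vertex by three arcs carrying $t_0,t_1,t_2$. The dual becomes a circulation problem with convex quadratic or linear arc costs. We have $|t|\le8$, and the optimal $t_0$ equals $M(u-w_i)$ for some $u\in[l,h]$. So capacities of size $\Theta^{O(1)}$ can be imposed on the new arcs without changing the optimum.

A circulation with cost error $\eta'$ yields the image $u(\phi)=\Pi_{[l,h]^n}(w+\operatorname{div}\phi/M)$. The Lagrangian at $\phi$ is $M$-strongly convex in $u$ and is minimized over the box at $u(\phi)$. Its value at the tile's minimizer $\hat u$ is at most the optimal value. Hence $\frac M2\|u(\phi)-\hat u\|^2\le\eta'$, and the primal objective error is at most $\sqrt{\eta'}\,\Theta^{O(1)}$.

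*Reduction to linear costs.* Start from a feasible circulation with values in $\sigma\mathbb Z$. One is obtained by choosing such values on the grid edges and sending the imbalances to the extra vertex. Adding a circulation $\sigma\Delta$ changes the cost by $\sum_e(d_e\Delta_e+d_e'\Delta_e^2)$, where the sum is over all arcs and $0\le d_e'\le\sigma^2\Theta^{O(1)}$.

Let $\chi$ be the piecewise linear interpolant of $t^2$ at $0,\pm1,\pm2,\pm4,\dots$. Then $t^2\le\chi(t)\le2t^2+1/4$. We minimize

$$\sum_e\big(d_e\Delta_e+d_e'\chi(\Delta_e)\big)$$

over the feasible corrections $\Delta$, after rounding all slopes to multiples of $\sigma^2$. The rounding changes this expression by at most $\sigma\Theta^{O(1)}$. Representing each linear piece by one arc gives a minimum-cost flow problem with $O(n\log\Theta)$ arcs and, after scaling, integer data polynomial in $\Theta$. Take an integral optimal solution.

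Half of the exact optimal correction is feasible for this problem. Comparing with it, and using the two bounds on $\chi$, shows that the new cost error is at most half the old one plus $\sigma\Theta^{O(1)}$. After $O(\log\Theta)$ repetitions the error is $\sigma\Theta^{O(1)}$. A sufficiently large fixed exponent in $\sigma$ gives the required accuracy. By Theorem 1 the tile costs $n\Theta^{o(1)}$ operations. Summing over the tiles completes the proof. $\square$

## 3 Convergence Analysis

Lemmas 1–4 concern one iteration at one pixel. They hold for any vector $g=g_i(v)$, which is why the final estimate is uniform in $N$. We drop the indices $i$ and $k$, mark updated quantities by $+$, and write

$$R=R_\tau(L),\qquad \tau'=\tau_{k+1}=\frac{\tau}{1+\tau/4},\qquad S=\sqrt{\Lambda L}.$$

Note that $\tau\le1/125$. The points $s,z,y,s^+,z^+$ lie in $Z$. This cube has diameter less than 7, and its points have norm less than $7/2$. Therefore

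$$|y-s|\le7\tau,\qquad|s^+-s|\le7\tau,\qquad|s^+-y|=\tau|z^+-z|\le7\tau.\tag{10}$$

The five lemmas below show, in turn, that:

1. a pixel with reduced stiffness stays close to its ball;
2. changing the penalty costs little;
3. the error caused by the reduced radius telescopes;
4. a pointwise energy inequality holds;
5. the BCGM step is locally quadratic.

**Lemma 1** *At every iteration, $L\ge\Lambda(\tau/\tau_0)^5$ and $R\ge3/4$. If $L<\Lambda$, then $|s|\le R+21\tau$.*

**Proof:** We have $L^+\ge(1-\tau)L$ and $1-\tau\ge(1+\tau/4)^{-5}$. This gives the first claim by induction. Consequently $1-R\le70\tau\log(\tau_0/\tau)\le70\tau_0/\mathrm e<1/4$.

The last claim holds initially because $L=\Lambda$. Assume it at the current iteration. We record two facts, which are also used later.

If $L<\Lambda$, then (10) and the induction hypothesis give

$$|y|,\,|s^+|\le R+28\tau\le\frac32,\qquad t:=\frac\xi\tau\le28,\qquad\frac r{2\tau L}\ge\frac t3 .\tag{11}$$

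If $L^+<L$, then $r/L<2\tau^2/(1-\tau)$. Since $\xi=r|y|/L$ and $L^+\ge(1-\tau)L$, in this case

$$\xi\le8\tau^2,\qquad 0\le R-R_\tau(L^+)\le15\tau^2 .\tag{12}$$

Now suppose that $L^+<\Lambda$. There are three cases.

- If $L^+<L$, then (10) and (12) give $|s^+|-R_\tau(L^+)\le7\tau+23\tau^2$.
- If $L^+\ge L$ and $\xi\le13\tau$, then (10) gives $|s^+|-R_\tau(L^+)\le\xi+7\tau\le20\tau$.
- If $L^+\ge L$ and $\xi>13\tau$, then $L<\Lambda$, and (11) gives $L^+/L\ge(1-\tau)16/3>\mathrm e$. The radius grows by at least $14\tau$, so $|s^+|-R_\tau(L^+)\le14\tau$.

Finally, $R_{\tau'}(L^+)\ge R_\tau(L^+)$ and $20\tau\le21\tau'$. This completes the induction. $\square$

Lemma 1 and Proposition 2 show that the adaptive penalty dominates the true one at the iterate:

$$\psi(s)\le\psi_{\tau,L}(s).\tag{13}$$

**Lemma 2** *The updated penalty satisfies*

$$\psi_{\tau',L^+}(s^+)\le\psi_{\tau,L}(s^+)+\frac{\tau^2L}2|z^+-z|^2+345\,\tau^4\Lambda .$$

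**Proof:** Decreasing $\tau$ does not decrease the radius, so it suffices to bound $\psi_{\tau,L^+}(s^+)$. There is nothing to prove if $L^+=L$. If $L^+>L$, then $L<\Lambda$, and the claim follows from (11) and Proposition 2.

Let $L^+<L$ and put $d=(|s^+|-R)_+$. By (10) and (12), $d\le8\tau^2+\tau|z^+-z|$. Thus

$$\psi_{\tau,L^+}(s^+)\le\frac L2(d+15\tau^2)^2\le\psi_{\tau,L}(s^+)+15\tau^3L|z^+-z|+\frac{465}2\tau^4L .$$

The claim follows from $15\tau^3|z^+-z|\le\frac12\tau^2|z^+-z|^2+\frac{225}2\tau^4$. $\square$

The gradient of $\psi_{\tau,L}$ at $y$ is $ry$. We add curvature to the tangent plane there and define

$$\omega(\zeta)=\psi_{\tau,L}(y)+r\langle y,\zeta-y\rangle+\frac r2|\zeta-y|^2=\frac r2|\zeta|^2-\frac{L\xi R}2 .\tag{14}$$

**Lemma 3** *For every $q\in\mathbb R^3$,*

$$\tau\omega(q)\le\tau\psi(q)+1000\,\tau^3\big(S^+-(1-\tau)S\big).$$

**Proof:** The function $\rho\mapsto\frac L2(\sqrt\rho-R)_+^2$ is convex, because its derivative $\frac L2(1-R/\sqrt\rho)_+$ is nondecreasing. Its tangent at $\rho=|y|^2$, evaluated at $\rho=|\zeta|^2$, is $\omega(\zeta)$. Hence $\omega\le\psi_{\tau,L}$ everywhere. In particular,

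$$\frac r2R^2|q|^2-\frac{L\xi R}2=\omega(Rq)\le\psi_{\tau,L}(Rq)\le R^2\psi(q).$$

Divide by $R^2$ and use $R\ge3/4$. With $t=\xi/\tau$, this gives

$$\tau\big(\omega(q)-\psi(q)\big)\le\frac{\tau L\xi}2\Big(\frac1R-R\Big)\le17\,\tau^3\,t\,L\log\frac\Lambda L .\tag{15}$$

We always have $S^+\ge(1-\tau)S$. If $L=\Lambda$, the right side of (15) vanishes and the lemma follows. Assume $L<\Lambda$, so that (11) applies.

If $L^+=\Lambda$, the inequality $\log\rho\le2(\sqrt\rho-1)$ gives

$$L\log\frac\Lambda L\le2(S-L)\le2(\Lambda-S)=2(S^+-S).$$

Since $t\le28$, the right side of (15) is at most $952\tau^3(S^+-S)$.

If $L^+<\Lambda$, then $L^+\ge(1-\tau)L(1+t/3)$. By concavity, $\sqrt{1+t/3}\ge1+t/13$ on $[0,28]$. Hence $S^+\ge(1-\tau)S(1+t/13)$, and so $tS\le14\big(S^+-(1-\tau)S\big)$. Also $L\log(\Lambda/L)\le S$. The right side of (15) is therefore at most $238\tau^3\big(S^+-(1-\tau)S\big)$. $\square$

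For $q\in Z$, define the energy of the pixel by

$$E(q)=\psi_{\tau,L}(s)+\frac{\tau^2L}{1-\tau}|z-q|^2+1000\,\tau^3(\Lambda-S).$$

Define $E^+(q)$ in the same way from $\tau',s^+,z^+,L^+$.

**Lemma 4** *For every $q\in Z$,*

$$E^+(q)+\tau\langle g,q-z^+\rangle\le(1-\tau)E(q)+\tau\psi(q)+1345\,\tau^4\Lambda .$$

**Proof:** The point $z^+$ maximizes $\tau\langle g,\zeta\rangle-\tau\omega(\zeta)-\tau^2L|\zeta-z|^2$ over $Z$. This function has Hessian $-(\tau r+2\tau^2L)I$. Comparing its values at $z^+$ and $q$ gives

$$\begin{aligned}&\tau\langle g,q-z^+\rangle+\tau\omega(z^+)+\tau^2L|z^+-z|^2+\tau^2\Big(L+\frac r{2\tau}\Big)|z^+-q|^2\\&\qquad\le\tau\omega(q)+\tau^2L|z-q|^2 .\end{aligned}\tag{16}$$

The function $\psi_{\tau,L}$ is $L/2$ times the squared distance to a ball, so it is convex with an $L$-Lipschitz gradient. Its tangent plane at $y$ lies below both $\psi_{\tau,L}$ and $\omega$. Since $s^+=(1-\tau)s+\tau z^+$ and $s^+-y=\tau(z^+-z)$,

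$$\psi_{\tau,L}(s^+)\le(1-\tau)\psi_{\tau,L}(s)+\tau\omega(z^+)+\frac{\tau^2L}2|z^+-z|^2 .\tag{17}$$

The update of $L$ and the inequality $\tau'\le\tau$ give

$$\frac{\tau'^2L^+}{1-\tau'}\le\tau^2\Big(L+\frac r{2\tau}\Big).$$

Add (16), (17) and the inequalities of Lemmas 2 and 3. The terms in $|z^+-z|^2$ cancel. It remains to account for the last term of the energy, for which

$$\tau'^3(\Lambda-S^+)+\tau^3\big(S^+-(1-\tau)S\big)\le(1-\tau)\tau^3(\Lambda-S)+\tau^4\Lambda .$$

This proves the lemma. $\square$

The next lemma is the standard argument for strongly semi-smooth equations [19], together with the observation of [18, Lemma 4] that symmetrization is a first-order perturbation.

**Lemma 5** *Let $\epsilon>0$. There is a constant $C_1$ such that, for all $x$ near $x^*$,*

$$C_1^{-1}\|x-x^*\|\le\|F(x)\|\le C_1\|x-x^*\|,\qquad\|\mathcal N(x)-x^*\|\le C_1\|x-x^*\|^2 .$$

*Moreover, any sequence with $F(x^k)\to0$ converges to $x^*$.*

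**Proof:** The first two blocks of $F$ are smooth. For $x$ near $x^*$, every affine piece selected at $x$ is also valid at $x^*$. Hence

$$F(x)=W(x)(x-x^*)+O(\|x-x^*\|^2).$$

Furthermore, $W(x)$ is within $O(\|x-x^*\|)$ of one of finitely many Jacobians at $x^*$.

These Jacobians are nonsingular. At $x^*$ each $H_i$ is symmetric positive definite. A null vector $(\dot p,\dot u,\dot\lambda)$ satisfies $|\nabla u^*|_\epsilon\dot p=H\nabla\dot u$, so $\langle\dot p,\nabla\dot u\rangle\ge0$. The third block gives $\langle\dot\lambda,\dot u\rangle=0$. Testing the second block with $\dot u$ yields $\langle A\dot u,\dot u\rangle+\beta\langle\dot p,\nabla\dot u\rangle=0$. Thus $\dot u=0$, and then $\dot p=0$ and $\dot\lambda=0$.

The matrix $H-H^T$ is smooth in $x$ and vanishes at $x^*$. Hence $V(x)-W(x)=O(\|x-x^*\|)$, and both matrices have bounded inverses near $x^*$. The displayed estimates follow.

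Finally, let $F(x^k)\to0$. The third block of (4) bounds the image components. The first block then bounds the $p$-components, because $|\nabla u|_\epsilon\ge\sqrt\epsilon$. The second bounds the $\lambda$-components. Every limit point is a zero of $F$ and so equals $x^*$. $\square$

We can now prove the main theorem. Put $\Delta_0=Q(\bar u^0)-\min_CQ$. Bounding the entries of the gradient of $Q$ on $C$ shows that, for every feasible start,

$$\frac{\beta\Delta_0}N\le(h-l)\big(\bar a\max\{|l|,|h|\}+\|b\|_\infty+3\beta\big).$$

**Theorem 2** *Let $A\succeq aI$ with $a>0$, let $\epsilon\ge0$, and let $\bar u^0\in C$ be arbitrary.*

*(a) For every $k\ge1$,*

$$\frac a2\|u^k-u^*\|^2\le P(u^k)-P(u^*)\le P(\bar u^k)-D(s^k)\le\frac{\beta(\Delta_0+2\Lambda N)}{(1+k/500)^3}.$$

*(b) If $\epsilon>0$, then $x^k\to x^*$ Q-quadratically and $u^k\to u^*$ R-quadratically. The constants in this part may depend on the instance.*

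**Proof:** (a) Fix $q\in Z^N$ and write $m(s)=\min_{u\in C}\mathcal L(u,s)$. Define

$$\Phi_k=\mathcal L(\bar u^k,q)-\sum_i\psi(q_i)-m(s^k)+\sum_iE_i^k(q_i).$$

By convexity in $u$,

$$\mathcal L(\bar u^{k+1},q)\le(1-\tau)\mathcal L(\bar u^k,q)+\tau\mathcal L(v,q).$$

Since $\mathcal L$ is affine in its second argument, (7) gives

$$m(s^{k+1})\ge(1-\tau)m(s^k)+\tau\mathcal L(v,z^{k+1})-\tau^4\Lambda N .$$

Also $\mathcal L(v,q)-\mathcal L(v,z^{k+1})=\sum_i\langle g_i(v),q_i-z_i^{k+1}\rangle$. Summing Lemma 4 over the pixels therefore yields

$$\Phi_{k+1}\le(1-\tau_k)\Phi_k+1346\,\tau_k^4\Lambda N .\tag{18}$$

At $k=0$, the proof of Proposition 1 gives $\mathcal L(\bar u^0,q)-\sum_i\psi(q_i)\le Q(\bar u^0)+\frac32\Lambda N$. Moreover, $m(0)=\min_CQ$ and $E_i^0(q_i)\le12\tau_0^2\Lambda/(1-\tau_0)\le\Lambda/2$. Hence $\Phi_0\le B\tau_0^3$, where $B=(\Delta_0+2\Lambda N)/\tau_0^3$.

Since $\tau_0=1/125$, we have $B/4\ge1346\Lambda N$. If $\Phi_k\le B\tau_k^3$, then (18) gives

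$$\Phi_{k+1}\le B\tau_k^3\Big(1-\frac{3\tau_k}4\Big)\le\frac{B\tau_k^3}{(1+\tau_k/4)^3}=B\tau_{k+1}^3 .$$

Thus $\Phi_k\le B\tau_k^3$ for all $k$ and all $q\in Z^N$. By (13), $E_i^k(q_i)\ge\psi(s_i^k)$. Maximizing over $q$ and using (3), we obtain $P(\bar u^k)-D(s^k)\le\beta B\tau_k^3$. This is the last inequality in (a). The other two follow from strong convexity, Step 5 and Proposition 1.

(b) The bound on the duality gap shows that $\bar u^k\to u^*$. Hence $\|F(x^k)\|\le\|F(X(\bar u^k))\|\to0$, and $x^k\to x^*$ by Lemma 5. For large $k$, the same lemma and Step 5 give

$$\|x^{k+1}-x^*\|\le C_1\|F(x^{k+1})\|\le C_1\|F(\mathcal N(x^k))\|\le C_1^3\|x^k-x^*\|^2 .$$

Finally, $P$ is Lipschitz on $C$. The choice of $u^k$ therefore gives $\frac a2\|u^k-u^*\|^2\le P(u^k)-P(u^*)=O(\|x^k-x^*\|)$, which proves the R-quadratic rate. $\square$

To bound the total work, let $0<\delta\le1$ and put

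$$k_\delta=1+\Big(\frac{\beta\Lambda}\delta\Big)^{1/3},\qquad\Theta=\frac1\delta+\frac1a+\bar a+\beta+\frac1\beta+|l|+|h|+\frac1{h-l}+\|b\|_\infty+\epsilon .$$

**Theorem 3** *Let $A\succeq aI$ with $a>0$, $\|A\|_\infty\le\bar a$ and $\epsilon\ge0$. Steps 1–4 can be implemented deterministically so as to produce $u\in C$ with $P(u)-P(u^*)\le\delta N$, using*

$$O(\sqrt\kappa\,k_\delta\log\Theta)\ \text{ products with }A\qquad\text{and}\qquad\sqrt\kappa\,k_\delta\,N\,\Theta^{o(1)}\ \text{ further operations}.$$

**Proof:** We use the following consequence of [21, Proposition 4]. Consider the sum of a closed convex function and a function that has an $M$-Lipschitz gradient and is $\theta M$-strongly convex. Apply the accelerated proximal gradient method with momentum $(1-\sqrt\theta)/(1+\sqrt\theta)$, solving each proximal problem to objective error $\eta_0$. If the initial objective error is $e_0$, then the error after $j$ steps is

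$$O\big((1-\sqrt\theta)^je_0+\eta_0/\theta^2\big).\tag{19}$$

Our smooth part is always $Q$, with $M=\bar a/\beta$ and $\theta=1/(2\kappa)$.

First apply this method to $Q$ on $C$, where the proximal step is a projection. In $O(\sqrt\kappa\log\Theta)$ steps it gives $\bar u^0$ with $\Delta_0\le\Lambda N$. By Theorem 2(a), $\bar u^k$ has the required accuracy after $O(k_\delta)$ outer iterations. During these iterations $1/\tau_k\le\Theta^{O(1)}$, and Lemma 1 gives $1/L_i^k\le\Theta^{O(1)}$.

The gradient of $J_k$ has Lipschitz constant $M_k\le\bar a/\beta+4/\min_iL_i^k\le\Theta^{O(1)}$. For $u,v\in C$ and $0<t\le1$, evaluating $J_k$ at $v+t(u-v)$ gives

$$\langle J_k'(v),v-u\rangle\le\frac{J_k(v)-\min_CJ_k}t+\frac{tM_k}2(h-l)^2N .$$

So (6) holds once the objective error of $v$ is at most $N\Theta^{-C_2}$, for a sufficiently large absolute constant $C_2$.

Apply the accelerated method to (8), starting anywhere in $C$. The initial error is at most $N\Theta^{O(1)}$. By (19), it suffices to take $O(\sqrt\kappa\log\Theta)$ steps, solving (9) at each one to error $\eta N$, where $\eta$ is a fixed negative power of $\Theta$.

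Each step uses one product with $A$. The extrapolated points lie in $[2l-h,2h-l]^N$, so $\|w\|_\infty\le\Theta^{O(1)}$. Since $r_i\le L_i^k\le\Lambda$, the coefficients in (8) are also at most $\Theta^{O(1)}$. Proposition 3 bounds the remaining cost of the step by $N\Theta^{o(1)}$. Steps 1, 3 and 4 cost $O(N)$ per outer iteration. $\square$

Theorem 3 does not use Step 5. That step is needed only for the final quadratic convergence, and its linear system is not included in the operation count.

## 4 Consequences for the Two Models

### 4.1 Deblurring

Fix $\alpha>0$, $\beta$, $l$ and $h$. Suppose that $\|f\|_\infty$ and $\epsilon$ are bounded, and that the absolute row and column sums of $K$ are at most 1. We may then take $a=\alpha$ and $\bar a=1+\alpha$. Theorem 3 gives objective error $\delta$ per pixel with $N\delta^{-1/3-o(1)}$ operations and $O(\delta^{-1/3}\log(1/\delta))$ products with $K$ and $K^T$, as $\delta\to0$. The same bound holds for denoising, where $K=I$ and $\alpha=0$.

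In denoising, $k$ iterations of the methods in [3, 6] move information across only $O(k)$ pixels. The usual finite-propagation argument shows that no method with this property can attain the rate of Theorem 2.

**Proposition 4** *Let $K=I$, $\alpha=\epsilon=0$, $[l,h]=[0,1]$ and $\beta\le1$. Take a grid with $8k$ columns, retaining all differences inside the grid. Suppose that a deterministic method's output at each pixel depends on $f$ only within distance $k$. Then for some binary image $f$ its output $u$ satisfies*

$$\frac1N\|u-u^*\|^2\ge\frac{3\beta^2}{512\,k^2}.$$

**Proof:** For $f=0$ the minimizer is 0. Next let $f$ be 0 on the left half and 1 on the right half. The minimizer is then $\beta/(4k)$ on the left and $1-\beta/(4k)$ on the right. Indeed, the horizontal field with value $\min\{j,8k-j\}/(4k)$ between columns $j$ and $j+1$ is a dual certificate.

The two outputs agree on the first $3k$ columns. At each of these $3N/8$ pixels, the two squared errors sum to at least $\beta^2/(32k^2)$. One of the two images therefore gives the stated bound. $\square$

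### 4.2 Segmentation

For fixed $c_1,c_2,\beta$, bounded $f$ and fixed $\alpha>0$, problem (2) has $\kappa=1$. It is solved to objective error $\delta N$ in $N\delta^{-1/3-o(1)}$ operations.

The unregularized case $\alpha=0$ is excluded in [18]. It can be treated by solving (2) with $\alpha=\delta$ to error $\delta N/2$, since the added term is at most $\delta N/8$. Then $\beta\Lambda=O(1/\delta)$ and $\Theta=O(1/\delta)$. Theorem 3 gives $N\delta^{-2/3-o(1)}$ operations, compared with $O(N/\delta)$ for the method of [6].

## 5 Conclusion

For problem (1) with a positive definite quadratic term, we have obtained global convergence at the rate $O(1/k^3)$ per pixel, with or without smoothing. For the smoothed problem of [18], the convergence is also ultimately quadratic. With the model parameters fixed, the work needed for accuracy $\delta$ per pixel falls from order $N\delta^{-1/2}$ to $N\delta^{-1/3-o(1)}$, apart from products with $A$.

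These are worst-case asymptotic results. We have not optimized the constants or run experiments, and the operation count relies on the flow algorithm of [4]. We do not know whether the exponent $1/3$ is optimal, or whether the same rate is possible with only one linear system per iteration.
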